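# Optimal conditional means and regression rates for data on a closed manifold

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wind directions, fibre axes, orientations of rigid bodies and planar shapes are observations on a closed manifold $M$, that is, a compact connected manifold without boundary (see Mardia and Jupp (2000)). An average of such observations usually leaves $M$, so a regression function has to be defined before it can be estimated.

Two definitions are in common use. On the sphere, Boente and Fraiman (1991) minimize the expected squared euclidean error. This gives $g=r/\|r\|$, where $r(x)=E(Y|X=x)$, and they estimate $g$ by normalized local averages at the points where $r(x)\neq0$. The approach was developed by Di Marzio, Panzera and Taylor (2014), Lin et al. (2017) and Nguyen, Pham Ngoc and Rivoirard (2023). The other definition minimizes the expected squared geodesic distance and leads to Fréchet regression (Petersen and Müller (2019), Schötz (2022), Im and Kurisu (2026)).

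For euclidean responses with $d$ covariates and $s$ derivatives, the optimal integrated $q$th power error has order $\theta_n^q$, where $\theta_n=n^{-s/(2s+d)}$ (Stone (1982)). The papers above obtain rates of euclidean type under assumptions that keep the conditional mean unique and stable.

Such assumptions cannot hold for all models. Topology obstructs continuous averaging (Eckmann (1954), Chichilnisky and Heal (1983)), and Ellis (2013) bounds from below the size of the singular set of a measure of directional location. Huckemann and Lytchak (2026) prove that distributions with several Fréchet means are dense. Hundrieser, Eltzner and Huckemann (2026) show that uniform estimation fails near such distributions. These results leave open what the singularities cost in regression, and whether a better definition would avoid the cost.

We determine the best rate over *all definitions of the mean* and all estimates. A mean is only required to be measurable, and to be close to $y$ for distributions concentrated near $y$. The covariate has a density bounded above and below on a cube, and the response has a positive conditional density which is $s$ times continuously differentiable in $x$. A rate is attained if it holds uniformly near each model in a dense set. Let $\pi_{k-1}(M)$ be the first nontrivial homotopy group of $M$. For $1\le q<\infty$ the best attainable rate is

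$$
\psi_n=\begin{cases}\theta_n^q & \text{if } d<k \text{ or } q<k,\\ \theta_n^k\log n & \text{if } d\ge k \text{ and } q=k,\\ \theta_n^k & \text{if } d\ge k \text{ and } q>k.\end{cases} \tag{1.1}
$$

In particular, with two or more covariates, some definition of regression attains the euclidean rate for the mean integrated squared error if and only if $M$ is simply connected.

For each $d$, the rate (1.1) is attained by a mean that commutes with the isometries of $M$ outside a nowhere dense set of distributions. On the sphere it is attained by the mean of Boente and Fraiman. By contrast, on every closed manifold there is an open set of models on which the minimax integrated squared error of Fréchet regression has order at least $\theta_n$, the square root of the euclidean rate.

The main step is to compare a model with deformations of itself in the covariate, which requires no knowledge of the mean. Several other ingredients are borrowed. The reduction to testing is Assouad's (see Tsybakov (2009)). The logarithm in (1.1) is that of the vortex energy bounds of Sandier (1998) and Jerrard (1999), and we obtain it from local averages, in the spirit of Brezis and Nirenberg (1995). The optimal means adapt the singular retraction of Hardt and Lin (1987). Their risk is bounded by a margin argument like that of Audibert and Tsybakov (2007).

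Section 2 defines means, models and rates. Section 3 contains the lower bound, the optimal means and the result on Fréchet regression. Section 4 treats sample spaces that are not manifolds.

**2. Conditional means for data on a manifold.** Let $M$ be a closed Riemannian manifold of positive dimension, with distance $\rho$ and normalized volume $dy$. We embed $M$ smoothly in some $\mathbf R^p$, so that it lies in no hyperplane. On $M$ the euclidean distance is equivalent to $\rho$, and we pass freely from one to the other. Fix $\delta>0$ such that the nearest point projection $\Pi_0$ onto $M$ is well defined and Lipschitz on $M_\delta=\{z:\operatorname{dist}(z,M)<\delta\}$. We denote by $\mathcal S_{j-1}$ the unit sphere of $\mathbf R^j$, by $\lambda$ the Lebesgue measure, and by $c,C$ positive constants that do not depend on $n$.

A *mean* is a Borel map $T$ from the probability measures on $M$, with the weak topology, into $M$, such that $T(\nu)\to m$ whenever $\nu$ tends to the point mass $\delta_m$. By compactness, for each $\varepsilon>0$ there is $\eta>0$ such that, for all $\nu$ and all $m\in M$,

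$$
\int\|y-m\|\,d\nu(y)<\eta\ \Longrightarrow\ \|T(\nu)-m\|<\varepsilon. \tag{2.1}
$$

Any Borel selection of the minimizers of $\int\ell(m,y)\,d\nu(y)$ is a mean, provided that $\ell$ is continuous and $\ell(m,y)>\ell(y,y)$ for $m\neq y$. The loss $\|m-y\|^2$ gives the *least squares mean* and $\rho^2(m,y)$ gives the *Fréchet mean*. In general a mean need not minimize anything.

Fix integers $d,s\ge1$ and a real number $q\ge1$. We will use the following assumptions.

A1. The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. The vector $X_i$ has a fixed density on $Q=[-1,1]^d$, which is bounded and bounded away from zero.

A2. Given $X_i=x$, the response $Y_i\in M$ has a positive density $f(x,y)$. This function and its derivatives in $x$ of order at most $s$ are continuous on $Q\times M$.

A function $f$ as in A2 is called a *model*. The set of models carries the topology of the norm $\|f\|_s=\max_{|\alpha|\le s}\sup|\partial_x^\alpha f|$. Put

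$$
r_f(x)=\int y\,f(x,y)\,dy,\qquad g_f(x)=T\big(f(x,y)\,dy\big).
$$

Thus $g_f$ is the regression function defined by $T$. Its minimax risk over a set $\mathcal U$ of models is

$$
R_n(T,\mathcal U)=\inf_{\widehat g}\ \sup_{f\in\mathcal U}\ E_f\int_Q\rho\big(\widehat g(x),g_f(x)\big)^q\,dx .
$$

We say that $T$ *attains the rate* $a_n$ if every model in some dense set has a neighborhood $\mathcal U$ with $R_n(T,\mathcal U)=O(a_n)$. Only a nowhere dense set of models is thereby discarded. An example of a model that must be discarded for the least squares mean is one on the sphere with $r_f\equiv0$.

Finally, $k$ denotes the least integer $k\ge2$ for which some continuous map $\mathcal S_{k-1}\to M$ is not homotopic to a constant. Hurewicz's theorem gives $k\le\dim M+1$. We have $k=p$ for $\mathcal S_{p-1}$, and $k=2$ for tori, rotation groups and real projective spaces. For complex projective spaces, which are the spaces of planar shapes, $k=3$.

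REMARK 2.1. (i) Call a model *polynomial* if it is a polynomial in $x$ with coefficients continuous in $y$. Polynomial models are dense, since Bernstein approximation in $x$ converges in $\|\cdot\|_s$ and preserves positivity and total mass.

(ii) Every weakly continuous family $\{\nu_x:x\in Q\}$ of probabilities on $M$ can be approximated weakly, uniformly in $x$, by polynomial models. It suffices to smooth $\nu_x$ with the Markov kernel proportional to $\exp(-\kappa\|y-y'\|^2)\,dy$, with $\kappa$ large, and then to take Bernstein polynomials.

**3. Nonparametric regression rates.**

**Lower bounds.**

THEOREM 3.1. *Assume A1 and A2. For every mean $T$ there is a nonempty open set $\mathcal O$ of models such that, for every nonempty open $\mathcal U\subset\mathcal O$,*

$$
\liminf_{n\to\infty}\ \psi_n^{-1}R_n(T,\mathcal U)>0 .
$$

REMARK 3.1. For wind directions over a plane region, $\mathcal O$ can be taken to consist of the models in which, outside a disc, the wind circles the disc with small dispersion. Nothing beyond A2 is assumed inside the disc. How small the dispersion must be depends on $T$.

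The proof rests on the following lemma, which bounds the risk from below by the modulus of continuity of the regression function. Let $Q_0=[-1/2,1/2]^d$ and, for $\tau\le1/2$,

$$
D_f(\tau)=\sup_{\|z\|_\infty\le\tau}\int_{Q_0}\|g_f(x+z)-g_f(x)\|^q\,dx .
$$

LEMMA 3.1. *Let $T$ be a mean and $\mathcal U$ a neighborhood of a polynomial model $f$. There are $a,c>0$ such that $R_n(T,\mathcal U)\ge cD_f(a\theta_n)$ for all large $n$.*

Proof. Put $h=n^{-1/(2s+d)}$, so that $\theta_n=h^s$. Let $a\le1$ and fix $z$ with $\|z\|_\infty\le ah^s$. Tile $\mathbf R^d$ by cubes of side $h$ and sort them into $3^d$ classes according to their indices modulo 3. For one class, the cubes $B_1,\dots,B_J$ that meet $Q_0$ carry at least the fraction $3^{-d}$ of $\int_{Q_0}\|g_f(x+z)-g_f(x)\|^qdx$.

The concentric cubes of side $3h$ have disjoint interiors. Let $\phi_j$ be a smooth function which equals 1 on $B_j$ and is supported inside the corresponding larger cube, all the $\phi_j$ being rescaled translates of one function. For $\zeta\in\{0,1\}^J$ define

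$$
f_\zeta(x,y)=f\Big(x+z\sum_j\zeta_j\phi_j(x),\ y\Big).
$$

For large $n$ this is a model. The displacement and its derivatives up to order $s$ are bounded by $Ca$. Since $f$ is polynomial, the chain rule gives $\|f_\zeta-f\|_s\le Ca$. Hence all $f_\zeta$ belong to $\mathcal U$ if $a$ is small.

Let $\zeta,\zeta'$ differ only in the $j$th coordinate. Then $f_\zeta$ and $f_{\zeta'}$ are at least $\min f>0$. They differ by at most $Cah^s$, and only for $x$ in a set of measure $(3h)^d$. The Kullback divergence between the two laws of the sample is therefore at most $Cna^2h^{2s+d}=Ca^2$. For small $a$, their total variation distance is at most $1/2$.

Whatever $T$ may be, $g_{f_\zeta}(x)=g_f(x+\zeta_jz)$ on $B_j$. The triangle inequality now gives, for every estimate $\widehat g$,

$$
E_{f_\zeta}\int_{B_j}\|\widehat g-g_{f_\zeta}\|^q+E_{f_{\zeta'}}\int_{B_j}\|\widehat g-g_{f_{\zeta'}}\|^q\ \ge\ 2^{-q}\int_{B_j}\|g_f(x+z)-g_f(x)\|^qdx .
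$$

Average over $\zeta$ and sum over $j$. No constant depends on $z$, so the lemma follows. ∎

PROOF OF THEOREM 3.1. By Lemma 3.1 and Remark 2.1(i), it is enough to find a nonempty open set $\mathcal O$ whose elements satisfy, for small $\tau$, the lower bound on $D_f(\tau)$ that corresponds to (1.1).

Suppose first that $d\ge k$. Write $x=(u,v)$ with $u\in\mathbf R^k$, and take a continuous $\gamma:\mathcal S_{k-1}\to M$ which is not homotopic to a constant. Let $\eta$ correspond to $\varepsilon=\delta/2$ in (2.1). Let $\mathcal O$ be the set of models such that

$$
\int\big\|y-\gamma(u/\|u\|)\big\|\,f(x,y)\,dy<\eta\qquad\text{for all }x\in Q\text{ with }\|u\|\ge1/8. \tag{3.1}
$$

This set is open. It is nonempty by Remark 2.1(ii), applied to the mixture of $\delta_{\gamma(u/\|u\|)}$ and $dy$ in which the point mass has weight $\min(1,8\|u\|)$.

Fix $f\in\mathcal O$ and $v\in[-1/2,1/2]^{d-k}$. Write $g(u)=g_f(u,v)$ and

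$$
\Delta(u)=(2\tau)^{-k}\int_{[-\tau,\tau]^k}\|g(u+z)-g(u)\|\,dz,\qquad u\in[-1/2,1/2]^k .
$$

By Jensen's inequality $\iint\Delta^q\,du\,dv\le D_f(\tau)$. We will bound $\int\Delta^qdu$ from below, uniformly in $v$.

For $\|u\|\le1/4$, let $\bar g_t(u)\in\mathbf R^p$ be the average of $g$ over the cube with center $u$ and side $t$. It is continuous in $u$. By (2.1), (3.1) and the uniform continuity of $\gamma$, there is $t_0\in(0,1/2)$, depending only on $\gamma$ and $\delta$, such that

$$
\|\bar g_t(u)-\gamma(4u)\|<\delta\qquad\text{for }\|u\|=1/4,\ t\le t_0 .
$$

Projecting the segments between these two points by $\Pi_0$, we see that $\Pi_0\circ\bar g_t$ and $\gamma(4\,\cdot)$ are homotopic on the sphere $\|u\|=1/4$. If $\bar g_t$ mapped the whole ball $\|u\|\le1/4$ into $M_\delta$, then $\gamma$ would be homotopic to a constant. Hence *for every $t\le t_0$ there is a cube $B_t\subset[-1/2,1/2]^k$ of side $t$ over which the average of $g$ is at distance at least $\delta$ from $M$.* Since $g$ takes values in $M$,

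$$
\delta\le t^{-2k}\int_{B_t}\int_{B_t}\|g(w')-g(w)\|\,dw\,dw' .
$$

Let $t=m\tau\le t_0$, with $m$ a positive integer, and put $z=(w'-w)/m$. Split $g(w')-g(w)$ into the $m$ increments $g(w+(i+1)z)-g(w+iz)$. In the $i$th term use the variables $(w+iz,z)$, which range inside $B_t\times[-\tau,\tau]^k$; the Jacobian is $m^k$. The double integral is thus at most $m^{k+1}(2\tau)^k\int_{B_t}\Delta$, and we obtain

$$
\int_{B_t}\Delta\ \ge\ 2^{-k}\delta\,\tau\,t^{k-1}. \tag{3.2}
$$

Hölder's inequality gives $\int\Delta^q\ge c\,\tau^qt^{k-q}$. Choosing $t\in[t_0/2,t_0]$ yields $D_f(\tau)\ge c\tau^q$, and choosing $t=\tau$ yields $D_f(\tau)\ge c\tau^k$.

For $q=k$ we use all the scales $t_j=2^j\tau\le t_0$, $j\ge0$. Their number is $N\ge c\log(1/\tau)$. At each point, the sum $S=\sum_jt_j^{1-k}I_{B_{t_j}}$ is at most twice its largest term. Therefore

$$
\int S^{k/(k-1)}\le4\sum_jt_j^{-k}\lambda(B_{t_j})=4N .
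$$

From (3.2) and Hölder's inequality,

$$
c\,\tau N\le\int\Delta S\le\Big(\int\Delta^k\Big)^{1/k}(4N)^{(k-1)/k}.
$$

So $D_f(\tau)\ge c\tau^k\log(1/\tau)$, which settles the case $d\ge k$.

If $d<k$, define $\mathcal O$ by (3.1) with $u=x_1$. Here $\gamma(1)$ and $\gamma(-1)$ are distinct points of $M$, and $\eta$ corresponds to $\varepsilon=\|\gamma(1)-\gamma(-1)\|/4$. For $\tau\le1/4$ and $e_1$ the first coordinate vector,

$$
\int_{-1/2}^{1/2}[g_f(x+\tau e_1)-g_f(x)]\,dx_1=\int_{1/2}^{1/2+\tau}g_f\,dx_1-\int_{-1/2}^{-1/2+\tau}g_f\,dx_1 . \tag{3.3}
$$

The right side has norm at least $2\varepsilon\tau$. Jensen's inequality gives $D_f(\tau)\ge c\tau^q$. ∎

**Optimal means.**

Let $h=n^{-1/(2s+d)}$. Fit a polynomial of degree less than $s$, by least squares, to the pairs $(X_i,Y_i)$ with $\|X_i-x\|_\infty\le h$. Let $r_n(x)$ be its value at $x$, projected onto the convex hull of $M$. If the fit is not unique, let $r_n(x)$ be a fixed point of $M$. A Borel map $\Pi:\mathbf R^p\to M$ defines a functional and an estimate by

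$$
T(\nu)=\Pi\Big(\int y\,d\nu(y)\Big),\qquad g_n(x)=\Pi(r_n(x)). \tag{3.4}
$$

On the sphere, with $s=1$ and $\Pi(z)=z/\|z\|$, this is the estimate of Boente and Fraiman with a uniform kernel.

THEOREM 3.2. *Assume A1 and A2. There are an embedding of $M$, a mean of the form (3.4) and a dense open set $\mathcal G$ of models, such that each element of $\mathcal G$ has a neighborhood $\mathcal U$ with*

$$
\sup_{f\in\mathcal U}E_f\int_Q\rho\big(g_n(x),g_f(x)\big)^qdx=O(\psi_n)\qquad\text{for every }q\ge1. \tag{3.5}
$$

*Each of the following choices is possible.*

*(a) The mean depends only on $M$.*

*(b) The mean depends on $M$ and $d$, and $T(\sigma\nu)=\sigma T(\nu)$ for every isometry $\sigma$ of $M$ and every $\nu$ in a dense open invariant set. This set contains the conditional distributions of all models in $\mathcal G$.*

*(c) If $M$ is the unit sphere, or a real or complex projective space embedded by $u\mapsto uu^*$, the mean is the least squares mean.*

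Together, Theorems 3.1 and 3.2 give the main result.

COROLLARY 3.1. *Under A1 and A2, some mean attains the rate $a_n$ if and only if $\psi_n=O(a_n)$. For $q=2$, the best rate is $n^{-2s/(2s+d)}$ if $d=1$ or $M$ is simply connected, and it is $n^{-2s/(2s+d)}\log n$ otherwise.*

REMARK 3.2. An exceptional set is needed in (b). For instance, no point of the sphere is fixed by all the symmetries of the uniform distribution.

To prove Theorem 3.2 we need three lemmas. The first is a standard property of local polynomials.

LEMMA 3.2. *For each $q\ge1$, $E_f\|r_n(x)-r_f(x)\|^q\le C\theta_n^q$, uniformly over $x\in Q$ and over bounded sets of models.*

Proof. Form the Gram matrix of the monomials in $(X_i-x)/h$ over the window, and divide it by $nh^d=\theta_n^{-2}$. The window contains a cube of side $h$ inside $Q$ with vertex $x$. By A1, the least eigenvalue of the expected matrix is thus at least $c$. By Bernstein's inequality, outside an event of probability $C\exp(-cnh^d)$, the least eigenvalue of the matrix is at least $c/2$ and the window contains at most $Cnh^d$ points.

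In that case the fitted value is $\sum W_{ni}(x)Y_i$, with weights that reproduce polynomials of degree less than $s$ and satisfy $|W_{ni}|\le C\theta_n^2$ and $\sum|W_{ni}|\le C$. Given the $X_i$, Taylor's formula bounds the bias by $Ch^s$, and Hoeffding's inequality bounds the centered $q$th moment by $C\theta_n^q$. Projection onto the convex hull does not increase the error, and it keeps the error bounded on the exceptional event. ∎

Consider the following conditions on $\Pi$ and on a closed set $Z\subset\mathbf R^p$.

N1. $\Pi=\Pi_0$ in a neighborhood of $M$.

N2. There is a countable family of smooth submersions $\chi$, each from an open subset of $\mathbf R^p$ into some $\mathbf R^j$ with $j\ge k$. With each $\chi$ is associated a Borel function $\Lambda_\chi:\mathbf R^j\to[0,\infty]$ such that

$$
\lambda\{w:\|w\|\le1,\ \Lambda_\chi(w)>t\}\le C_\chi t^{-k}\qquad\text{for all } t>0 .
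$$

For each $z_0\notin Z$ there are a constant $C$ and finitely many members $\chi_i$ of the family (possibly none), all vanishing at $z_0$, such that

$$
\|\Pi(z')-\Pi(z)\|\le C\|z'-z\|\Big[1+\sum_i\Lambda_{\chi_i}(\chi_i(z))\Big] \tag{3.6}
$$

for all $z$ near $z_0$ and all $z'\in\mathbf R^p$.

N3. $Z$ is empty, or is a finite union of smooth images of manifolds of dimension less than $p-d$.

LEMMA 3.3. *Under N1 to N3, (3.4) defines a mean. Moreover, (3.5) holds near each element of a dense open set $\mathcal G$, and $r_f(Q)\cap Z=\emptyset$ for $f\in\mathcal G$.*

Proof. By N1, $T$ is a mean. Let $f_1$ be a polynomial model. The set of $b\in\mathbf R^p$ for which $r_{f_1}+b$ meets $Z$ is null, by N3. Each map $(x,b)\mapsto\chi(r_{f_1}(x)+b)$ is a submersion on its domain. By the parametric transversality theorem (Guillemin and Pollack (1974), Chapter 2), for almost every $b$, zero is a regular value of $x\mapsto\chi(r_{f_1}(x)+b)$ for all $\chi$.

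Choose a small $b$ with both properties. Let $\bar y$ and $\Sigma$ be the expectation and the covariance matrix of $dy$; $\Sigma$ is invertible because $M$ lies in no hyperplane. Then

$$
f_0(x,y)=f_1(x,y)+\langle b,\Sigma^{-1}(y-\bar y)\rangle
$$

is a model with $r_{f_0}=r_{f_1}+b$. The models obtained in this way are dense. It remains to find, for each of them, an open neighborhood on which (3.5) holds and $r_f$ avoids $Z$. The union of these neighborhoods will be $\mathcal G$.

Fix $x_0\in Q$, and take the maps $\chi_i$ given by N2 at $z_0=r_{f_0}(x_0)$. If $\chi_i$ takes values in $\mathbf R^j$, then $\chi_i\circ r_{f_0}$ has rank $j\ge k$ at $x_0$. In particular there is no such map when $d<k$.

Append $d-j$ coordinates of $x-x_0$ to $\chi_i\circ r_f$, so that the resulting map $\Theta_f$ has an invertible derivative $A$ at $x_0$ when $f=f_0$. Since $s\ge1$, there are a convex neighborhood $V$ of $x_0$ in $Q$ and a bounded neighborhood of $f_0$ on which $r_f(x)\notin Z$, (3.6) holds at $z=r_f(x)$, and

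$$
\|\Theta_f(x)\|\le1,\qquad \|A^{-1}D\Theta_f(x)-I\|\le1/2 .
$$

Hence $\Theta_f$ is injective on $V$, with Jacobian bounded away from zero. Put $L_i=\Lambda_{\chi_i}\circ\chi_i\circ r_f$. A change of variables gives $\lambda\{x\in V:L_i(x)>t\}\le Ct^{-k}$, uniformly in $f$.

By (3.6), Lemma 3.2 and the boundedness of $M$,

$$
E_f\|g_n(x)-g_f(x)\|^q\le C\theta_n^q+C\sum_i\min(1,\theta_nL_i(x))^q,\qquad x\in V .
$$

The sum is empty if $d<k$. Otherwise each of its terms has integral over $V$ equal to

$$
q\theta_n^q\int_0^{1/\theta_n}t^{q-1}\lambda\{x\in V:L_i(x)>t\}\,dt\le C\theta_n^q\Big(1+\int_1^{1/\theta_n}t^{q-k-1}dt\Big)=O(\psi_n).
$$

Finally, cover $Q$ by finitely many sets $V$ and intersect the corresponding neighborhoods of $f_0$. ∎

The next lemma is an equivariant form of the construction of Hardt and Lin (1987).

LEMMA 3.4. *Let $G$ be a closed group of orthogonal maps of $\mathbf R^p$ that preserve $M$. Let $Z$ be the set of points fixed by some element of $G$ other than the identity, and assume $Z\ne\mathbf R^p$. Then $Z$ is closed, and there is a Borel map $\Pi$ satisfying N1 and N2 such that $\Pi(\sigma z)=\sigma\Pi(z)$ for all $\sigma\in G$ and $z\notin Z$.*

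Proof. By the slice theorem (Bredon (1972)), $\mathbf R^p\setminus Z$ is open, and the quotient map $P$ onto $\mathcal B=(\mathbf R^p\setminus Z)/G$ is a smooth principal bundle. Equivariant maps from $\mathbf R^p\setminus Z$ to $M$ correspond to sections of the associated bundle over $\mathcal B$ with fibre $M$.

We decompose $\mathcal B$ into a locally finite complex of smoothly embedded cubes $[-1,1]^j$, glued by isometries of their faces. If $G$ is trivial, an ordinary grid will do. In general, take a smooth triangulation (Munkres (1966)) and cut each simplex, with barycentric coordinates $t_i$, into the sets $\{t_a=\max_it_i\}$. These are cubes in the coordinates $2t_i/t_a-1$, $i\ne a$.

We take the decomposition so fine that the invariant function $\operatorname{dist}(z,M)$ varies by less than $\delta/2$ over each cube. Over a cube the bundle is smoothly trivial, so that a section is just a map from the cube to $M$.

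We now build a section $S$. On the cubes that meet $\{\operatorname{dist}(z,M)\le\delta/2\}$, and on their faces, use the equivariant map $\Pi_0$. On the other cubes proceed by induction on the dimension $j$, choosing arbitrary values at the vertices.

If $1\le j<k$, the values on the boundary form a Lipschitz map which is homotopic to a constant, by the definition of $k$ and the connectedness of $M$. It therefore extends continuously to the cube. Approximating the extension by a Lipschitz map with the same boundary values, and applying $\Pi_0$, we get a Lipschitz extension.

If $j\ge k$, put $S(u)=S(u/\|u\|_\infty)$ for $u\neq0$, and choose $S(0)$ arbitrarily.

For $u$ in a cube of dimension $j\ge k$, let $\omega(u)$ be the $k$th smallest of $|u_1|,\dots,|u_j|$. Put $\omega=1$ on cubes of smaller dimension. These definitions agree on common faces. We claim that on each closed cube

$$
\limsup_{u'\to u}\frac{\|S(u')-S(u)\|}{\|u'-u\|}\le\frac{C}{\omega(u)}\qquad\text{whenever }\omega(u)>0, \tag{3.7}
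$$

with $C$ depending on the cube. Since $\omega\le1$, this property does not depend on the trivialization, and it holds on every cube on which $S$ is Lipschitz. If it holds on the faces of a cube, it holds on their union. It then passes to the radial extension, because $u\mapsto u/\|u\|_\infty$ has local Lipschitz constant at most $C/\|u\|_\infty$, while $\omega(u/\|u\|_\infty)=\omega(u)/\|u\|_\infty$. This proves (3.7).

Off $Z$, let $\Pi$ be the equivariant map given by $S$. Put $\Pi=\Pi_0$ on $Z\cap M_{\delta/2}$, and let $\Pi$ be constant on the rest of $Z$. Then $\Pi$ is Borel and N1 holds.

Let $z_0\notin Z$. A neighborhood of $P(z_0)$ is covered by the finitely many cubes of top dimension that contain this point. Hence, on a ball around $z_0$, the function $\widetilde\omega=\omega\circ P$ is Lipschitz and $\Pi$ satisfies (3.7) with $\widetilde\omega$ in place of $\omega$. If $z$ is near $z_0$ and $\|z'-z\|<c\,\widetilde\omega(z)$, with $c$ small, the segment from $z$ to $z'$ stays in the ball and $\widetilde\omega\ge\widetilde\omega(z)/2$ on it. Thus

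$$
\|\Pi(z')-\Pi(z)\|\le C\|z'-z\|/\widetilde\omega(z).
$$

For all other $z'$ the same inequality holds because $M$ is bounded.

The coordinates of a cube of top dimension extend to a smooth chart on a neighborhood of the cube. Take as the maps $\chi$ all choices of $k$ coordinates of one such chart, composed with $P$, and put $\Lambda_\chi(w)=1/\|w\|$. Near $z_0$ we have $1/\widetilde\omega\le1+k^{1/2}\sum1/\|\chi\|$, where the sum is over the maps belonging to the cubes that contain $P(z_0)$. The terms with $\chi(z_0)\ne0$ are bounded near $z_0$, and N2 follows. ∎

PROOF OF THEOREM 3.2. By Lemma 3.3, we only have to verify N1 to N3.

(a) Apply Lemma 3.4 with the trivial group, for which $Z$ is empty.

(b) The isometries of $M$ form a compact Lie group $G$. Map $M$ into $\mathbf R^p$ by an orthonormal basis of the sum of the first $J$ nonconstant eigenspaces of the Laplacian. Linear combinations of eigenfunctions are dense in $C^1(M)$, so this is an embedding for large $J$. Its image lies in no hyperplane, and the action of $G$ extends to an orthogonal action on $\mathbf R^p$.

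An isometry $\sigma$ other than the identity moves some ball off itself. Therefore $\phi\mapsto\phi\circ\sigma-\phi$ has infinite rank on $L^2(M)$, and the rank of $\sigma-I$ on $\mathbf R^p$ increases to infinity with $J$. This rank is lower semicontinuous in $\sigma$.

Choose an open neighborhood of the identity of $G$ that contains no nontrivial subgroup. By compactness, for large $J$ the rank exceeds $d+\dim G$ for all $\sigma$ outside this neighborhood. Every $\sigma$ other than the identity has a power outside it, and that power fixes every point fixed by $\sigma$. Hence the fixed subspace of each such $\sigma$ has dimension less than $p-d-\dim G$.

An orthogonal action has finitely many conjugacy classes of isotropy groups (Bredon (1972)). So $Z$ is a finite union of images of sets $G\times F$, where $F$ is the fixed subspace of a nontrivial isotropy group. This gives N3, and Lemma 3.4 gives N1 and N2.

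The mean is equivariant on $\{\nu:\int y\,d\nu\notin Z\}$, which is open and invariant. This set is also dense. Indeed, $Z$ is null, and the expectations of the mixtures $(1-\varepsilon)\nu+\varepsilon\nu'$ fill a set with nonempty interior as $\nu'$ varies.

(c) Now $\Pi$ is a Borel selection of nearest points, so N1 holds. We take $Z$ empty. On the sphere, $k=p$ and $\|\Pi(z')-\Pi(z)\|\le2\|z'-z\|/\|z\|$. Thus N2 holds with $\chi(z)=z$ and $\Lambda_\chi(w)=1/\|w\|$.

For a projective space, identify $\mathbf R^p$ with the symmetric ($k=2$) or Hermitian ($k=3$) matrices of trace one. Let $\beta_1(z)\ge\beta_2(z)\ge\cdots$ be the eigenvalues of $z$. The matrix $\Pi(z)$ is the projector onto a leading eigenvector, and

$$
\tfrac12(\beta_1-\beta_2)(z)\,\|\Pi(z)-\Pi(z')\|^2\le\langle z,\Pi(z)-\Pi(z')\rangle\le\langle z-z',\Pi(z)-\Pi(z')\rangle .
$$

Hence $\|\Pi(z')-\Pi(z)\|\le2\|z'-z\|/(\beta_1-\beta_2)(z)$.

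For $l\ge2$, consider the open set where the $l$ largest eigenvalues are separated from the others. Locally, their spectral subspace has an orthonormal frame $U$ which is a smooth function of the subspace. Let $\chi(z)$ be the traceless part of $U^*zU$. Countably many such maps cover the open set. They are submersions, since adding $UwU^*$ to $z$, with $w$ small and traceless, adds $w$ to $\chi(z)$. Their range has dimension at least $k$.

Put $\Lambda_\chi=1/(\beta_1-\beta_2)$. The gap $\beta_1-\beta_2$ is the same for $z$ and $\chi(z)$, and $\chi(z_0)=0$ when the largest eigenvalue of $z_0$ has multiplicity $l$. This gives (3.6). Under Lebesgue measure, the eigenvalues of $w$ have density proportional to $\prod_{i<j}|\beta_i-\beta_j|^{k-1}$ on the hyperplane $\sum\beta_i=0$. Therefore $\lambda\{\|w\|\le1,\ \beta_1-\beta_2<1/t\}\le Ct^{-k}$, and N2 holds. ∎

**Fréchet regression.**

THEOREM 3.3. *Assume A1 and A2, and let $T$ be a Fréchet mean on a closed Riemannian manifold of positive dimension. There is a nonempty open set $\mathcal O$ of models such that, for every nonempty open $\mathcal U\subset\mathcal O$,*

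$$
\liminf_{n\to\infty}\ \theta_n^{-1}R_n(T,\mathcal U)>0 .
$$

*In particular, the Fréchet mean does not attain the rate $\psi_n$ for any $d\ge1$ and $q>1$.*

REMARK 3.3. We do not claim a matching upper bound for the Fréchet mean. The theorem is compatible with the results quoted in the introduction, since the conditional mean jumps for the models in $\mathcal O$.

Say that a continuous function $F$ *has a barrier* if there are a compact set $K$ and points $m_+\in K$, $m_-\notin K$ such that

$$
\max\big(F(m_+),F(m_-)\big)<\min_{\partial K}F .
$$

This property persists under small locally uniform perturbations. Write $F_\nu(m)=\int\rho^2(m,y)\,d\nu(y)$. The passage to faces in the next proof follows the use of top-sets in the theory of tight immersions (Kuiper (1970)).

LEMMA 3.5. *For some probability $\nu$ on $M$, the function $F_\nu$ has a barrier.*

Proof. Take $o_1,o_2$ with $\rho(o_1,o_2)=L$, the diameter of $M$. Let $\Gamma\subset T_{o_1}M\times T_{o_2}M$ be the compact set of pairs $(\dot\gamma(0),-\dot\gamma(L))$, where $\gamma$ ranges over the unit speed minimizing geodesics from $o_1$ to $o_2$. Either component of a pair determines the geodesic. Write $H_{\mathcal C}$ for the support function of a compact convex set $\mathcal C$, and let $\mathcal C_0$ be the convex hull of $\Gamma$. The first variation formula states that, as $\varepsilon\downarrow0$,

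$$
\rho(\exp_{o_1}\varepsilon\xi,\ \exp_{o_2}\varepsilon w)=L-\varepsilon H_{\mathcal C_0}(\xi,w)+o(\varepsilon). \tag{3.8}
$$

To check this, note that $\rho$ is smooth near $(o_i,m)$ when $m$ is the midpoint of one of the geodesics. The triangle inequality through $m$ gives the upper bound. For the lower bound, pass through a midpoint of the displaced points, and take a subsequence along which these midpoints converge. The expansion is locally uniform, because the difference quotients are equi-Lipschitz.

Since $L$ is the diameter, (3.8) shows that $\Gamma$ has more than one point.

Call $\mathcal C$ *good* if some function

$$
\Psi(\xi)=\tfrac12\|\xi-a\|^2-\sum_{i=1}^NH_{\mathcal C}(\xi,w_i),\qquad \xi\in T_{o_1}M, \tag{3.9}
$$

has a barrier. It suffices to prove that $\mathcal C_0$ is good. Indeed, let $\nu_\varepsilon$ put mass $1/2$ at $\exp_{o_1}\varepsilon a$ and mass $\varepsilon/(2L)$ at each $\exp_{o_2}\varepsilon w_i$. By (3.8), the functions $\varepsilon^{-2}F_{\nu_\varepsilon}(\exp_{o_1}\varepsilon\xi)$ converge locally uniformly to $\Psi$ after subtraction of constants. So $F_{\nu_\varepsilon}$ has a barrier for small $\varepsilon$, and we normalize $\nu_\varepsilon$.

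Next, $\mathcal C$ is good if one of its exposed faces $\mathcal C'$ is good. In fact, if $b=(b_1,b_2)$ exposes $\mathcal C'$, then $H_{\mathcal C}(\cdot+tb)-tH_{\mathcal C}(b)\to H_{\mathcal C'}$ locally uniformly as $t\to\infty$. It is then enough to translate $\xi$ and $a$ by $tb_1$, and each $w_i$ by $tb_2$.

Starting from $\mathcal C_0$, pass to proper exposed faces of positive dimension as long as this is possible. We reach a set $\mathcal C$ of positive dimension whose proper exposed faces are points. Its relative boundary consists of extreme points of $\mathcal C_0$, and so lies in $\Gamma$.

Both coordinate projections are injective on the affine hull of $\mathcal C$. Otherwise a line through a relative interior point would give two points of $\Gamma$ with a common component. The first projection of $\mathcal C$ has its relative boundary on the unit sphere, so it is a ball in an affine subspace. Consequently

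$$
\mathcal C=\{(c_1+Rz,\ c_2+Az):z\in E,\ \|z\|\le1\},
$$

where $E\neq\{0\}$ is a subspace of $T_{o_1}M$, $R>0$ and $A$ is an injective linear map on $E$. If $\xi_E$ denotes the orthogonal projection of $\xi$ onto $E$, then

$$
H_{\mathcal C}(\xi,w)=\langle\xi,c_1\rangle+\langle w,c_2\rangle+\|R\xi_E+A^*w\| .
$$

Let $u_0,\dots,u_j$ be an orthonormal basis of $E$. Since $A^*$ maps onto $E$, we can choose $N=2j+1$ vectors $w_i$ whose images are $0,\pm Ru_1,\dots,\pm Ru_j$. With $a=-Nc_1$, the function (3.9) is, up to a constant,

$$
\tfrac12\|\xi\|^2-R\|\xi_E\|-R\sum_{i=1}^j\big(\|\xi_E+u_i\|+\|\xi_E-u_i\|\big)\ \ge\ \tfrac12t^2-Rt-2jR(1+t^2)^{1/2},
$$

where $t=\|\xi_E\|$. Equality holds exactly when $\xi=\pm tu_0$, and the right side is not minimal at $t=0$. Thus $\Psi$ is even, tends to infinity, and has no minimizer orthogonal to $u_0$. A large half ball with its flat side orthogonal to $u_0$, together with two opposite minimizers, gives a barrier. ∎

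PROOF OF THEOREM 3.3. Take $\nu$, $K$ and $m_\pm$ from Lemma 3.5. For $-1\le t\le1$ put

$$
\nu_t=(1-|t|)\nu+\max(t,0)\,\delta_{m_+}+\max(-t,0)\,\delta_{m_-}.
$$

No minimizer of $F_{\nu_t}$ lies on $\partial K$, because the value at $m_+$ (for $t\ge0$) or at $m_-$ (for $t\le0$) is smaller.

Let $\mathcal O$ be the set of models whose conditional Fréchet means all avoid $\partial K$, lie in $K$ for $x_1\ge1/4$, and lie outside $K$ for $x_1\le-1/4$. By compactness, these conditions persist under uniformly small weak perturbations of a continuous family of distributions. So $\mathcal O$ is open. It is nonempty by Remark 2.1(ii), applied to $\nu_t$ with $t=\max(-1,\min(1,4x_1))$.

For $f\in\mathcal O$, the conditional Fréchet means form a compact set disjoint from $\partial K$. Its parts inside and outside $K$ are therefore a positive distance apart, and

$$
\|g_f(x+\tau e_1)-g_f(x)\|^q\ge c\,\big|I_K(g_f(x+\tau e_1))-I_K(g_f(x))\big| .
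$$

The identity (3.3), with $I_K\circ g_f$ in place of $g_f$, gives $D_f(\tau)\ge c\tau$. Lemma 3.1 and Remark 2.1(i) complete the proof. ∎

**4. Some extensions**

*Polyhedral sample spaces.* The rate (1.1) does not rely on the smoothness of the sample space. It holds, for instance, for responses on a network.

THEOREM 4.1. *Let $M\subset\mathbf R^p$ be a connected finite polyhedron with more than one point. Let $\rho$ be the euclidean distance and $dy$ any probability with support $M$. Put $k=\infty$ if all homotopy groups of $M$ are trivial. Under A1 and A2, some mean attains the rate $a_n$ if and only if $\psi_n=O(a_n)$. In particular, the euclidean rate $\theta_n^q$ can be attained for all $d$ and $q$ if and only if $M$ is contractible.*

Proof. Replace $\mathbf R^p$ by the affine hull of $M$. A piecewise linear retraction of a regular neighborhood onto $M$ is Lipschitz on some $M_\delta$, and we take it as $\Pi_0$. The proofs of Theorems 3.1 and 3.2(a) use only this retraction, the compactness and connectedness of $M$, and the full support of $dy$. They therefore apply without change. When $k=\infty$, no radial extension occurs in Lemma 3.4 and $\Pi$ is locally Lipschitz. By Whitehead's theorem, $k=\infty$ exactly when $M$ is contractible. ∎
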